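# A Short Proof of the Maximum Likelihood Regret Bound for Switching Strategies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Koolen and de Rooij bound the regret of a parameterised expert hidden Markov model, relative to the best parameter in hindsight, by an expected number of transitions times a Kullback-Leibler divergence. We prove their result in full without calculating any derivative or moment. The two sides of its central identity are nonnegative, vanish at the same point and differ by an affine function, and this forces them to coincide. We also treat infinite expected transition counts, and the boundary maximisers and infinite alphabets that arise for Fixed Share and parameter drift.

## I. Introduction

To see whether two loaves are equally heavy, one can weigh each and compare the figures, or one can put them on opposite ends of a balance. In this paper we take the second approach to an identity from universal coding that has so far been proved by the first.

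The setting is prediction with expert advice under logarithmic loss. Many algorithms for this task, starting with Fixed Share [2], are Bayesian mixtures over sequences of experts, with a prior that depends on a parameter such as a switching rate. The parameter must be chosen before the data arrive, so we want to know how much codelength a poor choice can cost. Monteleoni and Jaakkola [3] answered this for Fixed Share, and Monteleoni [4] for unconstrained Markov dynamics. Koolen and de Rooij [1, Lemma 3] gave the answer for transitions governed by an arbitrary exponential family. That lemma is the main analytical result of their paper, and it is the result we reprove.

The same kind of inequality appears in the statistics of hidden variables. When the complete data follow an exponential family, it is the stationary case of Proposition 1 of Kunstner, Kumar and Schmidt [6] on the EM algorithm. Takeuchi and Barron [7, Lemma 13] prove a version for independent observations.

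The proofs in [1], [6], [7] all start from Jensen's inequality and then evaluate the resulting bound by way of the mean value parameter. In [1] and [6] this evaluation takes three identities:

1. Fisher's identity, which writes the gradient of the log-likelihood as a posterior expectation;
2. the formula for the gradient of the log-normaliser, which turns stationarity into a moment equation;
3. the expression for the Kullback-Leibler divergence in terms of those moments.

### A. Our Contribution

We show that all three identities can be dropped. We keep the Jensen step, and then compare the bound directly with its claimed value, evaluating neither. The likelihood, which may be an infinite sum, is never differentiated. The comparison uses only that the log-probabilities of an exponential family are affine in the parameter up to one common smooth term.

The ingredients are classical. The Jensen step is the basic inequality of EM, and Dempster, Laird and Rubin [5] already observed that a maximum likelihood estimate optimises its own EM bound. Reading off a zero gradient from a minimum is also familiar there, as a way to derive Fisher's identity [6, Section 2]. The equality to be proved is a form of the Pythagorean identity of information geometry [8], [9]. Our contribution is the direct comparison, which replaces the calculations without invoking that identity.

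### B. Overview

Section II fixes notation. Section III states the bound and contains its entire proof. Section IV derives the applications made in [1], some of which go slightly beyond the hypotheses of the original lemma.

## II. Expert Hidden Markov Models

Fix data $x^t=x_1,\dots,x_t$ from a countable outcome space. In each round, each expert assigns a probability to that round's outcome. An *expert hidden Markov model* (EHMM) is a Markov chain on a countable state set with a fixed start state, in which some states, called *productive*, are labelled by experts.

A *path* $q$ is a state sequence that runs from the start state up to the $t$th productive state. It selects one expert per round, and we write $P_q(x^t)$ for the product of the probabilities that these experts assign to the outcomes.

Let $\mathcal J$ be a finite alphabet carrying the exponential family

$$
T_\beta(j)=\frac{e^{\beta^\top\phi(j)}h(j)}{Z(\beta)},\qquad Z(\beta)=\sum_{j\in\mathcal J}e^{\beta^\top\phi(j)}h(j),\qquad \beta\in\mathbb R^k .
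$$

We discard symbols with $h(j)=0$. Certain states are *parameterised*: their successors are indexed by $\mathcal J$ and drawn from $T_\beta$. All other transitions are independent of $\beta$.

Let $n_j(q)$ count the parameterised transitions along $q$ that use symbol $j$, and put $n=\sum_j n_j$. The prior on paths and the likelihood are then

$$
Q_\beta(q)=c(q)\prod_j T_\beta(j)^{n_j(q)},\qquad Q_\beta(x^t)=\sum_q Q_\beta(q)P_q(x^t), \tag{1}
$$

where $c(q)$ collects the remaining transition probabilities. No path extends another, so $Q_\beta(x^t)\le1$.

## III. The Regret Bound

We write $D$ for the Kullback-Leibler divergence and use the convention $\infty\cdot0=0$.

**Theorem 1 (ML Regret; Koolen and de Rooij [1, Lemma 3]).** *Suppose that $\hat\beta$ maximises $Q_\beta(x^t)$ and that $Q_{\hat\beta}(x^t)>0$. Let $W(q)=Q_{\hat\beta}(q)P_q(x^t)/Q_{\hat\beta}(x^t)$ be the posterior on paths. Then for every $\beta$,*

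$$
\ln\frac{Q_{\hat\beta}(x^t)}{Q_\beta(x^t)}
\;\le\;-\ln \mathrm E_W\!\left[\frac{Q_\beta(q)}{Q_{\hat\beta}(q)}\right]
\;\le\;\mathrm E_W\!\left[\ln\frac{Q_{\hat\beta}(q)}{Q_\beta(q)}\right]
\;=\;\mathrm E_W[n]\,D(T_{\hat\beta}\|T_\beta). \tag{2}
$$

The difficulty lies in the final equality. The idea is to use the inequalities a second time: since regret relative to $\hat\beta$ is never negative, neither is any upper bound on it.

*Proof.* Put $N=\mathrm E_W[n]$ and

$$
\ell_\beta(j)=\ln\frac{T_{\hat\beta}(j)}{T_\beta(j)},\qquad L_\beta=\ln\frac{Q_{\hat\beta}(q)}{Q_\beta(q)}=\sum_j n_j\,\ell_\beta(j).
$$

The maximality of $\hat\beta$, the definition of $W$ and Jensen's inequality give, in that order,

$$
0\;\le\;\ln\frac{Q_{\hat\beta}(x^t)}{Q_\beta(x^t)}\;=\;-\ln\mathrm E_W\big[e^{-L_\beta}\big]\;\le\;\mathrm E_W[L_\beta]. \tag{3}
$$

The last expectation exists because the negative part of $L_\beta$ is at most $e^{-L_\beta}$, which is integrable. This proves both inequalities in (2).

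Suppose $N<\infty$. The two sides of the equality in (2) are

$$
F(\beta)=\sum_j \mathrm E_W[n_j]\,\ell_\beta(j)\qquad\text{and}\qquad G(\beta)=\sum_j N\,T_{\hat\beta}(j)\,\ell_\beta(j).
$$

Both are smooth and vanish at $\hat\beta$. Both are nonnegative, $F$ by (3) and $G$ as a multiple of a divergence. So both have zero gradient at $\hat\beta$. Now each $\ell_\beta(j)$ is $\ln Z(\beta)$ plus an affine function of $\beta$, and the weights in each sum add up to $N$. Hence $F-G$ is affine. Its value and gradient vanish at $\hat\beta$, so $F=G$.

It remains to consider the degenerate case $N=\infty$. If $T_\beta=T_{\hat\beta}$, both sides are zero. Otherwise $\rho=\sum_j\sqrt{T_{\hat\beta}(j)T_\beta(j)}<1$ by Cauchy-Schwarz. The midpoint $\gamma=(\hat\beta+\beta)/2$ has $T_\gamma=\sqrt{T_{\hat\beta}T_\beta}/\rho$, so

$$
L_\beta=2L_\gamma+2n\ln(1/\rho).
$$

As the negative part of $L_\gamma$ is integrable, both sides of the equality in (2) are infinite. ∎

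The last paragraph is needed only for chains that can make arbitrarily many parameterised moves between productive states. The calculation in [1] tacitly takes $N$ to be finite. The midpoint formula is the standard one for geometric mixtures; see [9] and [10, Theorem 30].

Note also that we used $F\ge0$ only near $\hat\beta$. Thus (2) holds for any local maximiser, and in particular for an interior maximiser over a restricted parameter set.

## IV. Switching Strategies

### A. Fixed Share

The best switching rate may be $0$ or $1$, and the best mixture weights may exclude some experts. Such distributions have no finite natural parameter. We reach them by shrinking the alphabet. Write $Q_T$ for the model (1) with an arbitrary distribution $T$ in place of $T_\beta$.

**Corollary 2 (Unconstrained Transitions).** *Suppose that $\hat T$ maximises $Q_T(x^t)$ over all distributions on the finite set $\mathcal J$, with $Q_{\hat T}(x^t)>0$. Then (2) holds with $\hat T,T$ in place of $T_{\hat\beta},T_\beta$, for every $T$ with $D(\hat T\|T)<\infty$.*

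*Proof.* Omitting the paths with $W(q)=0$ from $Q_T(x^t)$ gives the first inequality, and Jensen's inequality gives the second.

Let $S$ be the support of $\hat T$. The distributions with support exactly $S$ form an exponential family, with unit vectors for the $\phi(j)$, in which $\hat T$ is a maximiser. Theorem 1 therefore gives the equality for $T(\cdot\mid S)$. Paths with $W(q)>0$ use only symbols in $S$, so passing from $T(\cdot\mid S)$ to $T$ adds $\mathrm E_W[n]\ln(1/T(S))$ to both sides. ∎

**Example 1 (Fixed Share and Mixtures).** Fixed Share makes a binary choice between consecutive rounds, redrawing its expert with probability $\alpha$. Hence $n=t-1$, and its regret relative to the best rate $\hat\alpha\in[0,1]$ is at most $(t-1)D(\hat\alpha\|\alpha)$. This is the bound of [3], restated as [1, Theorem 5].

Drawing an expert from a distribution $w$ just once gives $n=1$, and drawing afresh in every round gives $n=t$. The resulting bounds $D(\hat w\|w)$ and $tD(\hat w\|w)$ are [1, Examples 3 and 4]. □

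### B. Parameter Drift

When the experts are indexed by the integers and jumps of any size are allowed, the alphabet is infinite. The same comparison applies once we check that its terms are finite.

**Theorem 3 (Countable Alphabets).** *Let $\mathcal J$ be countable and $\mathcal B=\{\beta: Z(\beta)<\infty\}$. Suppose that an interior point $\hat\beta$ of $\mathcal B$ maximises the likelihood, with $Q_{\hat\beta}(x^t)>0$. Then (2) holds for all $\beta\in\mathcal B$.*

*Proof.* The derivation of (3) is unchanged, and so is the case $N=\infty$, since $\mathcal B$ is convex. For $N<\infty$, put $F(\beta)=\mathrm E_W[L_\beta]$ and $G(\beta)=N\,D(T_{\hat\beta}\|T_\beta)$. It suffices to check that $Z$ is differentiable at $\hat\beta$, and that $F$ and $G$ each equal $N\ln Z$ plus an affine function.

A random vector whose moment generating function is finite near the origin is integrable, and that function is differentiable at the origin [11, Theorem 2.2]. Under $T_{\hat\beta}$, the vector $\phi$ has moment generating function $u\mapsto Z(\hat\beta+u)/Z(\hat\beta)$. This settles the claims about $Z$ and $G$.

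For $F$, put $\Phi=\sum_j n_j\phi(j)$, so that

$$
L_\beta=(\hat\beta-\beta)^\top\Phi+n\ln\frac{Z(\beta)}{Z(\hat\beta)} .
$$

Both $n$ and the negative part of $L_\beta$ are $W$-integrable. Take $\beta=\hat\beta\pm\varepsilon e_i$, with $e_i$ a coordinate vector and $\varepsilon>0$ small. It follows that the positive and negative parts of each $\Phi_i$ are integrable. Taking expectations shows that $F$ has the required form. ∎

The *kernel model* $K_\beta$ of [1] starts at $\xi_0=0$ and follows expert $\xi_i\in\mathbb Z$ in round $i$. Its increments $\xi_i-\xi_{i-1}$ are drawn independently from a member $\kappa_\beta$ of an exponential family.

**Corollary 4 (Kernel Models; [1, Theorem 16]).** *If the likelihood of the kernel model has a positive maximum at an interior point $\hat\beta$ of $\mathcal B$, then for all $\beta\in\mathcal B$,*

$$
\ln\frac{K_{\hat\beta}(x^t)}{K_\beta(x^t)}\le t\,D(\kappa_{\hat\beta}\|\kappa_\beta).
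$$

*Proof.* Every path has $n=t$, so this is Theorem 3. ∎

The interior condition is automatic for finite alphabets. It is also automatic for the drift kernel $\kappa(\delta)=\alpha^{|\delta|}(1-\alpha)/(1+\alpha)$ with $0<\alpha<1$, whose natural parameter $\ln\alpha$ ranges over an open set. Under this kernel $|\delta|$ has mean $2\alpha/(1-\alpha^2)$, so the bound becomes

$$
t\left(\frac{2\hat\alpha}{1-\hat\alpha^2}\ln\frac{\hat\alpha}{\alpha}+\ln\frac{(1+\alpha)(1-\hat\alpha)}{(1-\alpha)(1+\hat\alpha)}\right),
$$

which is [1, Corollary 17]. For general infinite alphabets the condition is implicit in [1], where a gradient is set to zero, and it cannot be omitted.

**Example 2 (A Maximiser on the Edge).** Take $\kappa_\beta(j)\propto e^{\beta j}j^{-3}$ for $j\ge1$, so that $\mathcal B=(-\infty,0]$. The mean of $\kappa_0$ is $\mu=\zeta(2)/\zeta(3)<2$. Let $t=1$, and let expert $2$ be the only one to give $x_1$ positive probability. For $\beta<0$,

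$$
\ln\frac{K_0(x_1)}{K_\beta(x_1)}=\ln\frac{\kappa_0(2)}{\kappa_\beta(2)}=D(\kappa_0\|\kappa_\beta)+(2-\mu)|\beta| .
$$

So the maximiser is $\hat\beta=0$, and the regret exceeds the divergence. □

## V. Conclusion

The regret bound of Koolen and de Rooij follows from Jensen's inequality and one comparison. The Jensen bound and the scaled divergence have the same nonlinear part, and both attain the minimum value zero at the maximum likelihood parameter, so they are the same function. The bounds for mixtures, Fixed Share and parameter drift then follow by counting transitions.
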